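\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PY}{\mathcal{P}(\mathbf{Y})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\dist}{dist}

\title{Which predictions can be continuous?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universally consistent on-line algorithms compete only with continuous prediction rules, partly on the grounds that other rules cannot be computed. Defensive forecasting, however, finds its own forecasts as fixed points, and fixed points can jump. This paper asks when the forecaster can be held to the same standard of continuity as his competitors.

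The answer separates the three kinds of prediction distinguished by Vovk. Suppose the observations are binary and the data range over a compact metric space. Continuous forecasts can always lead to good decisions, simultaneously for all decision makers with continuous best responses. They can withstand any given continuous test if and only if the space is totally disconnected. They can have good calibration and resolution if and only if the space is hereditarily indecomposable. The last goal is therefore unattainable on an interval, but attainable on the pseudo-arc and on some connected spaces of every dimension.

The main tool is a topological theorem: if $X$ is a hereditarily indecomposable continuum, every continuum in $X\times\R$ projecting onto $X$ has graphs of continuous functions in all its neighborhoods.
\end{abstract}

\section{Introduction}

Vovk \cite{vovk} distinguishes three things that may be asked of predictions. For probability forecasts they are as follows.
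\begin{description}
\item[D-prediction.] Decisions based on the forecasts should be as good, in the long run, as those made by any continuous rule.
\item[F-prediction.] The forecasts should agree with the observed frequencies, both given the forecast and given the data.
\item[S-prediction.] The forecasts, regarded as statements, should survive a test chosen in advance.
\end{description}
He derives F-prediction from S-prediction and D-prediction from F-prediction, and all three are possible on every compact metric data space.

Continuity enters this theory asymmetrically. It is required of the benchmark rules, where it is motivated by Brouwer's principle that computable functions are continuous. It is also required of the tests and of the maps from forecasts to decisions. It is not required of the forecasting strategy. Yet many practical strategies are continuous; examples are kernel regression and a smooth network trained by gradient steps. Which of the three goals can such a strategy reach?

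We will see that each goal has its own class of data spaces, and that the class for F-prediction comes from continuum theory. The results are stated in Section~\ref{sec:results}. Section~\ref{sec:D} deals with D-prediction. Section~\ref{sec:defensive} settles S-prediction and reduces F-prediction to a selection problem. Section~\ref{sec:topology}, which can be read independently, proves the topological theorem, and Section~\ref{sec:F} uses it to solve the selection problem.

\section{Continuous strategies}\label{sec:results}

A \emph{compactum} is a non-empty compact metric space. A \emph{continuum} is a connected compactum; it is \emph{non-degenerate} if it has more than one point. The data space $\X$ and the observation space $\Y$ are always compacta, and $\Y$ has at least two points. The probability measures on $\Y$ form a compactum $\PY$ under weak convergence.

\medskip
\noindent\textsc{Forecasting protocol}
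\begin{tabbing}
\qquad\=\kill
FOR $n=1,2,\dots$:\\
\> Reality chooses $x_n\in\X$.\\
\> Forecaster chooses $P_n\in\PY$.\\
\> Reality chooses $y_n\in\Y$.\\
END FOR.
\end{tabbing}
Both players see all earlier moves. A forecasting strategy specifies each $P_n$ as a function of the history
\[
(x_1,y_1,\dots,x_{n-1},y_{n-1},x_n)\in H_n:=(\X\times\Y)^{n-1}\times\X .
\]
We call it \emph{continuous} if each of these functions is continuous; no uniformity in $n$ is required. In the \emph{binary} case, $\Y=\{0,1\}$, we identify $P_n$ with $p_n:=P_n(\{1\})$.

For a continuous function $f(x,P,y)$ we write $f(x,P,Q):=\int f(x,P,y)\,Q(\dd y)$; this is continuous in $(x,P,Q)$.

\subsection*{Decisions}

A \emph{regular decision problem} consists of a topological space $\Gamma$, a continuous loss function $\lambda:\X\times\Gamma\times\Y\to\R$, and a continuous $G:\X\times\PY\to\Gamma$ such that $G(x,P)$ always minimizes $\int\lambda(x,\gamma,y)P(\dd y)$ over $\gamma$. Examples are continuous proper scoring rules and continuous losses that are strictly convex in $\gamma$ on a compact convex $\Gamma\subseteq\R^k$.

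\begin{theorem}\label{thm:D}
For any $\X$ and $\Y$ there is a continuous forecasting strategy that guarantees
\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\Bigl(\lambda(x_n,G(x_n,P_n),y_n)-\lambda(x_n,D(x_n),y_n)\Bigr)\le0
\]
for all regular decision problems and all continuous $D:\X\to\Gamma$.
\end{theorem}

\subsection*{Frequencies}

Following \cite{vovk}, we say that a strategy has good \emph{calibration-cum-resolution} if it guarantees
\begin{equation}\label{eq:ccr}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\bigl(f(x_n,P_n,y_n)-f(x_n,P_n,P_n)\bigr)=0
\end{equation}
for all continuous $f:\X\times\PY\times\Y\to\R$. It is \emph{calibrated} if it guarantees this for the $f$ that do not depend on $x$.

A compactum is \emph{hereditarily indecomposable}, or a \emph{Bing space}, if whenever two continua in it meet, one contains the other. Totally disconnected compacta are Bing spaces. A space containing an arc is not, as the two halves of the arc show. The best-known connected Bing space is the pseudo-arc, and there are connected Bing spaces of every dimension \cite{bing2}. In the sense of Baire category, most continua in $\R^k$, $k\ge2$, are pseudo-arcs \cite{bing1}.

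The following is the main result.

\begin{theorem}\label{thm:F}
In the binary case the following are equivalent.
\begin{enumerate}
\item[(a)] $\X$ is a Bing space.
\item[(b)] Some continuous strategy has good calibration-cum-resolution.
\item[(c)] Some calibrated strategy, with $p_n$ continuous in $x_n$ for each fixed past, guarantees
\[
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\bigl((y_n-p_n)^2-(y_n-D(x_n))^2\bigr)\le0
\]
for all continuous $D:\X\to[0,1]$.
\end{enumerate}
\end{theorem}

For a concrete instance of the negative part, let $x_n\in[0,1]$ be an expert's forecast that we wish to recalibrate. We may choose a new recalibration map in each round, using the past in any way. If these maps are continuous, Reality can prevent us from being both calibrated and as accurate as the expert. Lemma~\ref{lem:obstruction} shows that the two errors can be made to add up to at least $0.07N$.

With more observations, hereditary indecomposability remains necessary but is no longer sufficient.

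\begin{theorem}\label{thm:many}
Let $\Y$ have at least three points. A continuous strategy with good calibration-cum-resolution can exist only if $\X$ is a Bing space. It exists if $\X$ is totally disconnected or is the pseudo-arc. It does not exist if $\X$ is a plane continuum that separates the plane.
\end{theorem}

The pseudo-circle \cite{bing1} is a Bing continuum separating the plane. It is thus a suitable data space for two possible observations but not for three.

\subsection*{Statements}

A \emph{continuous test} is a sequence of continuous functions $F_n(x_1,P_1,y_1,\dots,x_n,P_n,y)$, each having a non-positive integral with respect to $P_n(\dd y)$, such that Skeptic's capital
\[
\K_N:=1+\sum_{n=1}^NF_n(x_1,P_1,y_1,\dots,x_n,P_n,y_n)
\]
can never become negative. A forecasting strategy \emph{withstands} the test if $\sup_N\K_N<\infty$ however Reality plays.

\begin{theorem}\label{thm:S}
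Every continuous test is withstood by some continuous strategy if and only if both $\X$ and $\Y$ are totally disconnected.
\end{theorem}

\subsection*{Continuous tests, continuous strategies, and omniprediction}

Continuity of the \emph{tests} is the standard way to remove the randomization from Foster and Vohra's \cite{fv} calibration theorem; see \cite{kf,vovk,fh}. Continuity of the \emph{strategy} is a different requirement. For binary observations without data it is no restriction, and even a moving average can be calibrated \cite{msa}. Recalibration of an expert, without a continuity requirement, is studied in \cite{calibeating,hty}.

In current terminology, Theorem~\ref{thm:D} is about omniprediction \cite{omni,okk}, and (\ref{eq:ccr}) is a form of multicalibration \cite{hkrr}. Gibbs and Tibshirani \cite{gt} show that calibration combined with multiaccuracy (resolution) needs more samples than omniprediction for proper losses. Lu, Noarov, and Roth \cite{lnr} show that requiring a deterministic predictor makes the former task polynomially more expensive. These results separate rates of convergence. For continuous on-line strategies on a Euclidean cube, Theorems~\ref{thm:D} and~\ref{thm:F} show that one task is possible and the other is not possible at any rate. Earlier topological work is discussed in Section~\ref{sec:topology}.

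\section{Continuous forecasts for decision making}\label{sec:D}

Decision making is the easy case because the fixed point can be replaced by the maximum of a concave function, as in the maximum entropy principle of Gr\"unwald and Dawid \cite{gd}.

A \emph{regret function} on a compactum $\Omega$ is a continuous $r:\Omega\times\PY\times\Y\to\R$ such that
\begin{equation}\label{eq:regret}
r(\omega,P,P)\le0,\qquad r(\omega,P,P)\le r(\omega,Q,P)
\end{equation}
for all $\omega,P,Q$. These conditions are preserved by non-negative linear combinations, even with coefficients depending on $\omega$.

\begin{lemma}\label{lem:regret}
For each regret function $r$ and $\epsilon>0$ there is a continuous $P:\Omega\to\PY$ such that $r(\omega,P(\omega),y)\le\epsilon$ for all $\omega$ and $y$.
\end{lemma}

\begin{proof}
Write $P_t:=(1-t)P+t\delta_y$. By uniform continuity there is $t\in(0,1)$ such that $|r(\omega,P_t,y)-r(\omega,P,y)|\le\epsilon/2$ for all $\omega,P,y$.

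The function $\rho(\omega,P):=r(\omega,P,P)=\min_Qr(\omega,Q,P)$ is continuous, and concave in $P$. Hence there is a continuous $P(\omega)$ maximizing it to within $t\epsilon/2$: average local approximate maximizers by a partition of unity (\cite{vovk}, Lemma~13). For $P=P(\omega)$, omitting $\omega$, we have
\[
\rho(P)+\frac{t\epsilon}2\ge\rho(P_t)=(1-t)\,r(P_t,P)+t\,r(P_t,y)\ge(1-t)\rho(P)+t\,r(P_t,y).
\]
Therefore $r(P_t,y)\le\rho(P)+\epsilon/2\le\epsilon/2$, and so $r(P,y)\le\epsilon$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:D}}

We use the potential of regret matching \cite{hm}. Let $r_1,r_2,\dots$ be uniformly dense among the regret functions on $\X$ bounded by $1$ in absolute value. Set $R_{j,n}:=\sum_{i\le n}r_j(x_i,P_i,y_i)$. If $P_1,\dots,P_{n-1}$ have been defined continuously, then
\[
\sum_{j}2^{-j}R_{j,n-1}^+\,r_j(x_n,P,y)
\]
is a regret function on $H_n$. Define $P_n$ by applying Lemma~\ref{lem:regret} to it with $\epsilon=1$.

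Since $((u+v)^+)^2\le(u^+)^2+2u^+v+v^2$, the sum $\sum_j2^{-j}(R_{j,n}^+)^2$ grows by at most $3$ in each round. Thus $R_{j,N}\le\sqrt{3\cdot2^jN}$. By density and scaling, $\limsup\frac1N\sum_{n\le N}r(x_n,P_n,y_n)\le0$ for every regret function $r$ on $\X$. Finally, $\lambda(x,G(x,P),y)-\lambda(x,D(x),y)$ satisfies (\ref{eq:regret}).

\section{Continuous defensive forecasting}\label{sec:defensive}

A \emph{bet} on a compactum $\Omega$ is a continuous $F:\Omega\times\PY\times\Y\to\R$ with $F(\omega,P,P)\le0$ for all $\omega,P$. By the lemma of Levin and Takemura (\cite{vovk}, Lemma~3), for each $\omega$ there is $P$ with $\max_yF(\omega,P,y)\le0$. We call $\Omega$ \emph{defensible} (for $\Y$) if for every bet $F$ and $\epsilon>0$ there is a continuous $P:\Omega\to\PY$ such that
\begin{equation}\label{eq:defend}
F(\omega,P(\omega),y)<\epsilon\qquad\text{for all }\omega,y.
\end{equation}
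A totally disconnected compactum is defensible. Indeed, a forecast chosen for $\omega$ satisfies (\ref{eq:defend}) on a clopen neighborhood of $\omega$, and a finite clopen cover can be made disjoint.

\subsection*{From one round to many}

Defensibility of $\X$ gives continuity in the current datum. Continuity in the past needs a separate argument, since $\X\times\X$ may fail to be defensible when $\X$ is. We will round a summary of the past to a grid, using different grids in different rounds. Shifted grids of this kind are familiar from dimension theory \cite{ostrand}.

\begin{lemma}\label{lem:reduction}
A continuous strategy with good calibration-cum-resolution exists if and only if $\X$ is defensible.
\end{lemma}

\begin{proof}
If (\ref{eq:defend}) cannot be achieved for some $F$ and $\epsilon$, Reality can ensure $F(x_n,P_n,y_n)\ge\epsilon$ in every round against any continuous strategy. Then (\ref{eq:ccr}) fails for $f=F$.

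Suppose $\X$ is defensible. Let $f_1,f_2,\dots$ be dense in the ball of radius $1/2$ in $C(\X\times\PY\times\Y)$, and set $\psi_j(x,P,y):=f_j(x,P,y)-f_j(x,P,P)$, so that $|\psi_j|\le1$. Divide time into epochs $d=1,2,\dots$. Epoch $d$ consists of $L:=d^3$ blocks of $L$ rounds each, and in it we use $\Psi:=(\psi_1,\dots,\psi_d)$. For each $v\in\R^d$ the function $\langle v,\Psi\rangle$ is a bet, so there is a continuous $P^v:\X\to\PY$ with
\[
\langle v,\Psi(x,P^v(x),y)\rangle\le1\qquad\text{for all }x,y .
\]

For $l\in\{1,\dots,L\}$, the hyperplanes on which some coordinate belongs to $\mathbb Z+l/L$ cut $\R^d$ into open unit cubes. Let $c_l(S)$ be the center of the cube containing $S$, let $\Delta_l(S)$ be the distance from $S$ to the union of the hyperplanes, and set $\beta_l(S):=\min(1,2L\Delta_l(S))$. Fix $P^*\in\PY$. In the $l$th round of a block Forecaster outputs
\[
P_n:=\beta_l(S)\,P^{c_l(S)}(x_n)+(1-\beta_l(S))\,P^*,
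\]
where $S$ is the sum of $\Psi(x_i,P_i,y_i)$ over the completed blocks of the current epoch; the first term is omitted when $\beta_l(S)=0$. This expression is continuous in $(S,x_n)$. By induction on $n$, the strategy is continuous.

Within a block $S$ is constant. Each of its coordinates is at distance less than $1/(2L)$ from $\mathbb Z+l/L$ for at most one $l$. Hence $\beta_l(S)<1$ in at most $d$ rounds of the block, and in those rounds $\langle S,\Psi\rangle\le dL^2$. In the other rounds $\langle S,\Psi\rangle\le1+d/2\le2d$. So one block increases the squared Euclidean norm of $S$ by at most
\[
2(d^2L^2+2dL)+dL^2\le7d^2L^2 .
\]
At the end of the epoch, $\|S\|^2\le7d^2L^3=7L^4/d$.

Thus the average of $\psi_j$ over epoch $d\ge j$ is at most $\sqrt{7/d}$ in absolute value. The length $d^6$ of epoch $d$ is negligible compared with the total length of the preceding epochs. This gives (\ref{eq:ccr}) for each $f_j$ and, by density and scaling, for all $f$.
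\end{proof}

\subsection*{The obstruction}

The next lemma adapts to forecasting the zigzag that underlies the classical characterizations of Bing spaces \cite{km,dh}. Let $g(p)$ be $4p-2$ clipped to the interval $[-2/5,2/5]$.

\begin{lemma}\label{lem:obstruction}
If a compactum $\Omega$ is not a Bing space, there is a continuous $\xi:\Omega\to[0,1]$ with the following property. For every continuous $p:\Omega\to[0,1]$ there are $\omega\in\Omega$ and $y\in\{0,1\}$ such that
\begin{equation}\label{eq:T}
g(p(\omega))\,(y-p(\omega))+(y-p(\omega))^2-(y-\xi(\omega))^2\ge0.07 .
\end{equation}
For $\Omega=[0,1]$ one can take $\xi(\omega)=\omega$.
\end{lemma}

\begin{proof}
Take continua $A,B$ that meet and points $a\in A\setminus B$ and $b\in B\setminus A$. Set
\[
\xi(\omega):=\frac12+\frac12\min\Bigl(1,\frac{\dist(\omega,B)}{\dist(a,B)}\Bigr)-\frac12\min\Bigl(1,\frac{\dist(\omega,A)}{\dist(b,A)}\Bigr).
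\]
Then $\xi(a)=1$, $\xi\ge1/2$ on $A$, $\xi(b)=0$, and $\xi\le1/2$ on $B$. For $A=[1/2,1]$, $B=[0,1/2]$, $a=1$, $b=0$, this $\xi$ is the identity.

Suppose (\ref{eq:T}) never holds. For $y=1$ its left-hand side is
\[
(1-p)(g(p)+1-p)-(1-\xi)^2 .
\]
If $p\le3/5$, then $g(p)+1-p\ge1/5$, and so at $\omega=a$ this expression would be at least $0.08$. Hence $p(a)>3/5$. If $p=3/5$ at a point of $A$, the expression would be at least $0.32-0.25=0.07$. As $A$ is connected, $p>3/5$ throughout $A$.

The substitution $(p,y,\xi)\mapsto(1-p,1-y,1-\xi)$ preserves (\ref{eq:T}), so likewise $p<2/5$ throughout $B$. But $A$ and $B$ meet.
\end{proof}

For general $\Y$, fix a continuous $\varphi:\Y\to[0,1]$ taking both values $0$ and $1$, write $p:=\int\varphi\,\dd P$, and define the bet
\begin{equation}\label{eq:bet}
F(\omega,P,y):=\bigl(g(p)+2(\xi(\omega)-p)\bigr)(\varphi(y)-p).
\end{equation}
In view of the identity
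\begin{equation}\label{eq:brier}
(y-p)^2-(y-\xi)^2=2(\xi-p)(y-p)-(\xi-p)^2,
\end{equation}
Lemma~\ref{lem:obstruction} shows that (\ref{eq:defend}) cannot hold for this bet with $\epsilon=0.07$. So \emph{every defensible compactum is a Bing space}.

\subsection*{Proof of Theorem \ref{thm:S}}

If $\X$ and $\Y$ are totally disconnected, so is $H_n$. Once $P_1,\dots,P_{n-1}$ have been defined continuously, $F_n$ becomes a bet on $H_n$. Choosing $P_n$ by (\ref{eq:defend}) with $\epsilon=2^{-n}$ keeps Skeptic's capital below $2$.

Otherwise $\X\times\Y$ contains a non-degenerate continuum $C$. The space $\Omega:=C\times C$ is not a Bing space, as $C\times\{c\}$ and $\{c\}\times C$ show. Extend its function $\xi$ continuously to $(\X\times\Y)^2$, with values in $[0,1]$, and define $F$ by (\ref{eq:bet}). For $n$ divisible by $3$ set
\[
F_n:=\tfrac13\K_{n-1}F(\omega,P_n,y),\qquad\omega:=((x_{n-2},y_{n-2}),(x_{n-1},y_{n-1})),
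\]
and for other $n$ set $F_n:=0$. Since $|F|<3$, this is a continuous test.

For a continuous strategy, $P_n$ is a continuous function of $\omega$ once the first $n-3$ rounds and $x_n$ are fixed. Reality can therefore choose $\omega\in\Omega$ and $y_n$ so that $F\ge0.07$. The capital is then multiplied by at least $1+0.07/3$ every three rounds.

\section{Continua over Bing spaces}\label{sec:topology}

Let $\pi$ denote the projection of $X\times\R$ onto $X$.

\begin{theorem}\label{thm:graph}
Let $X$ be a Bing continuum and $M\subseteq X\times\R$ a continuum with $\pi(M)=X$. Every open set $U\supseteq M$ contains the graph of a continuous function $s:X\to\R$.
\end{theorem}

For $X=[0,1]$ this is false: let $M$ have the shape of the letter Z. Krasinkiewicz and Minc \cite{km} showed, in effect, that a single such zigzag can always be followed over a Bing space. Dow and Hart \cite{dh} obtained an intermediate value theorem for completely factored polynomials over hereditarily indecomposable F-spaces.

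The closest earlier result is due to Hoehn and Oversteegen (\cite{ho}, Theorem~20), who used it to classify the homogeneous plane continua. It gives approximate lifts of a map from $X$ to a finite graph $G$ into any neighborhood of a set separating the top of $G\times[0,1]$ from the bottom. Theorem~\ref{thm:graph} assumes neither a one-dimensional base nor separation, and its proof is different.

We will thicken $M$ so that it consists of finitely many horizontal layers and use induction on their number. In the inductive step $X$ is partitioned into continua, and of each piece of $M$ lying over one of them we remember only its greatest height. This removes the bottom layer. The heights suffice to rebuild a function on $X$, because two functions with the same maximum on a continuum must agree somewhere on it.

\subsection*{Preliminaries}

We need three standard facts (\cite{nadler}, Theorem~5.2; \cite{in}, Sections~13 and~14).
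\begin{enumerate}
\item[(C1)] If no continuum in a compact metric space meets both of two closed sets, the space is the union of two disjoint closed sets, one containing each of them.
\item[(C2)] The subcontinua of a continuum form a compact space in the Hausdorff metric. Two subcontinua $K\subseteq K'$ are joined by a path of continua lying between them.
\item[(C3)] Every continuum has a \emph{Whitney map}: a continuous real function on its subcontinua that vanishes on points and is strictly increasing under inclusion.
\end{enumerate}
The first lemma is also classical \cite{kelley}.

\begin{lemma}\label{lem:level}
Let $X$ be a Bing continuum, $w$ a Whitney map, and $0<t<w(X)$. Then $Z:=w^{-1}(t)$ is a partition of $X$ into non-degenerate continua. The map $q:X\to Z$ sending each point to the member containing it is continuous, and $Z$ is a non-degenerate Bing continuum.
\end{lemma}

\begin{proof}
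By (C2), each point lies in a member of $Z$. Two members that meet are nested, and hence equal. The members are neither points nor the whole of $X$. The space $Z$ is compact and $q$ has a closed graph, so $q$ is continuous. Since its fibers are connected, preimages of continua are continua. Therefore $Z$ inherits the nesting property.
\end{proof}

\begin{lemma}\label{lem:switch}
Let $s_0,s_1$ be continuous real functions on a compactum $X$, and let $\eta>0$. Let $A_0,A_1$ be disjoint closed sets such that every continuum meeting both contains a point where $|s_0-s_1|<\eta$. Then there is a continuous $s$, lying between $s_0$ and $s_1$, that equals $s_i$ on $A_i$ $(i=0,1)$ and equals $s_0$ or $s_1$ at each point where $|s_0-s_1|\ge\eta$.
\end{lemma}

\begin{proof}
By (C1), the set $B:=\{|s_0-s_1|\ge\eta\}$ splits into disjoint closed sets $B_i\supseteq A_i\cap B$. The closed sets $A_0\cup B_0$ and $A_1\cup B_1$ are disjoint. Take a continuous $\theta:X\to[0,1]$ equal to $i$ on $A_i\cup B_i$, and set $s:=(1-\theta)s_0+\theta s_1$.
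\end{proof}

\subsection*{Gluing functions with equal maxima}

Given an open $U\subseteq X\times\R$, call a continuous $s:X\to\R$ \emph{good over} $E\subseteq X$ if $(x,s(x))\in U$ for all $x\in E$. Functions constructed on closed subsets of $X$ will be extended to $X$ by Tietze's theorem without further comment.

\begin{lemma}\label{lem:glue}
Let $X$ and $Z$ be as in Lemma~\ref{lem:level}, and let $h:Z\to\R$ be continuous. Suppose that for each $E\in Z$ there is a function $s_E$, good over $E$, with $\max_Es_E=h(E)$. Then there is a function $s$ that is good over $X$. Given distinct $E_1,E_2\in Z$, we can also arrange that $s=s_{E_j}$ on $E_j$, $j=1,2$.
\end{lemma}

\begin{proof}
Call a continuous $s$ \emph{normalized} if $\max_Es=h(E)$ for all $E\in Z$. Replacing $s_E(x)$ by $s_E(x)+h(q(x))-\max_{q(x)}s_E$ does not change it on $E$, so we may assume that each $s_E$ is normalized. Let $O(s)\subseteq Z$ be the open set of the members over which $s$ is good.

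We first prove the following claim. \emph{Let $s_0,s_1$ be normalized and $C\subseteq O(s_0)\cup O(s_1)$ be compact. Let $B_0\supseteq C\setminus O(s_1)$ and $B_1\supseteq C\setminus O(s_0)$ be disjoint closed subsets of $Z$. Then there is a normalized $s$ with $C\subseteq O(s)$ that equals $s_i$ on $q^{-1}(B_i)$, $i=0,1$.}

Take a continuous $\rho:Z\to[0,1]$ equal to $i$ on $B_i$. The compact set $C^*:=C\cap\{1/4\le\rho\le3/4\}$ lies in $O(s_0)\cap O(s_1)$. Choose $\eta>0$ such that $(x,u)\in U$ whenever $q(x)\in C^*$ and $|u-s_0(x)|<\eta$.

On each member of $Z$ the functions $s_0$ and $s_1$ have the same maximum; since the member is connected, they agree at some point of it. A continuum on which $\rho\circ q$ is not constant lies in no member, and so, $X$ being a Bing space, contains one. We can thus apply Lemma~\ref{lem:switch} twice, obtaining $s'$ and $s''$ with
\begin{align*}
s'&=s_0\text{ where }\rho\circ q\le\tfrac14, & s'&=s_1\text{ where }\rho\circ q\ge\tfrac12,\\
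s''&=s_0\text{ where }\rho\circ q\le\tfrac12, & s''&=s_1\text{ where }\rho\circ q\ge\tfrac34 .
\end{align*}
Set $s:=\max(s',s'')$. On each member $E$, both $s'$ and $s''$ are at most $h(E)$, and at least one of them coincides with $s_0$ or $s_1$. So $s$ is normalized.

If $E\in C$ and $\rho(E)\le1/4$, then $s=s_0$ on $E$, and $E\in O(s_0)$ because $E\notin B_1$. The case $\rho(E)\ge3/4$ is symmetric. At each point of $q^{-1}(C^*)$, the value of $s$ equals that of $s_1$ or differs from that of $s_0$ by less than $\eta$. This proves the claim.

Now cover $Z$ by finitely many compact sets $C_1,\dots,C_k$, each inside some $O(s_E)$. Applying the claim successively with $C=C_1\cup\dots\cup C_j$, we obtain a normalized $s$ with $O(s)=Z$. Next apply it to $s$ and $s_{E_1}$ with $C=Z$, $B_1=\{E_1\}$, and $B_0=Z\setminus O(s_{E_1})$. Finally, apply it to the result and $s_{E_2}$ with $C=Z$, $B_1=\{E_2\}$, and $B_0=\{E_1\}\cup(Z\setminus O(s_{E_2}))$.
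\end{proof}

\subsection*{Proof of Theorem \ref{thm:graph}}

A \emph{segment of index} $i\in\mathbb Z$ is a set $\{x\}\times[i-1,i]$. A compact subset of $X\times\R$ is \emph{layered} if it is a union of segments. It has \emph{at most $m$ layers} if it lies in $X\times[k,k+m]$ for some integer $k$.

After stretching the vertical axis, we may assume that all segments meeting $M$ lie in $U$. Their union is a layered continuum. The theorem is trivial when $X$ is a point, so it follows from the next lemma. The sets $V_1,V_2$ are there for the sake of the induction.

\begin{lemma}\label{lem:main}
Let $X$ be a non-degenerate Bing continuum and $M$ a layered continuum with $\pi(M)=X$. Let $U,V_1,V_2$ be open subsets of $X\times\R$ such that $U$ contains $M$ and each $V_j$ meets $M$. Then some continuous $s:X\to\R$ has a graph that lies in $U$ and meets both $V_1$ and $V_2$.
\end{lemma}

\begin{proof}
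We use induction on the number $m$ of layers, for all $X$ simultaneously, and assume $M\subseteq X\times[0,m]$. If $m=1$, then $M=X\times[0,1]$. Choose points of $M\cap V_1$ and $M\cap V_2$ with different projections and a continuous $s:X\to[0,1]$ passing through them.

Let $m\ge2$, and consider the closed set
\[
B:=\{x\in X:\{x\}\times[0,1]\subseteq M\}.
\]
If $B$ is empty, $M$ has at most $m-1$ layers. Two cases remain.

\medskip\noindent\textbf{Case 1: $B=X$.}
We modify the constant function $1$ so that it visits $V_1$ and $V_2$. Choose $\eta>0$ such that $V_0:=X\times(1-\eta,1+\eta)\subseteq U$, and choose $a_j\in M\cap V_j$, $j=1,2$.

Each $a_j$ lies in a layered continuum $K_j\subseteq M$ that has at most $m-1$ layers and meets $X\times\{1\}$. If the height of $a_j$ is at most $1$, take the segment of index $1$ through it. Otherwise take the component of $a_j$ in the union $M^+$ of the segments of index at least $2$ contained in $M$. If this component missed $X\times\{1\}$, (C1) would give a clopen subset of $M^+$ containing $a_j$ and missing $X\times\{1\}$. That subset would be clopen in $M$, which is impossible.

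If $\pi(K_j)$ is a point, then $K_j=\{x\}\times I$ for an interval $I$. In that case replace $K_j$ by $E\times I\subseteq U$, where $E\ni x$ is a small non-degenerate continuum. Set $E_j:=\pi(K_j)$. The inductive hypothesis gives a function $s_j$ whose graph over $E_j$ lies in $U$ and meets both $V_j$ and $V_0$.

These properties of $s_j$ survive small changes of $E_j$ in the Hausdorff metric, which allows us to make $E_1$ and $E_2$ disjoint. Indeed, if they meet, we may assume $E_1\subseteq E_2$. Partition $E_2$ by Lemma~\ref{lem:level} with $t$ close to $w(E_2)$. By compactness and the strict monotonicity of $w$, all members are close to $E_2$. If $E_1=E_2$, replace them by two different members. Otherwise take $t>w(E_1)$, so that $E_1$ lies in one member, and replace $E_2$ by another.

Choose disjoint open sets $O_j\supseteq E_j$ with $s_j$ good over $O_j$. A continuum meeting both $E_j$ and $X\setminus O_j$ contains $E_j$, and hence a point where $|s_j-1|<\eta$. Lemma~\ref{lem:switch}, applied to $1$ and $s_j$, gives a function $\sigma_j$ equal to $s_j$ on $E_j$ and to $1$ outside $O_j$. Each point of its graph lies in $V_0$ or on the graph of $s_j$ over $O_j$. The function $\sigma_1+\sigma_2-1$ is as required.

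\medskip\noindent\textbf{Case 2: $\emptyset\ne B\ne X$.}

\emph{Step 1: the partition.}
Let $\phi(x):=\dist(x,B)$. Choose $t\in(0,\max\phi)$ such that $\{\phi\le t\}\times[0,1]\subseteq U$, and a Whitney map $\mu$ with $\mu(X)<t$. Then
\[
w(E):=\max_E\phi-\min_E\phi+\mu(E)
\]
is a Whitney map with $w(X)>t$. Let $Z:=w^{-1}(t)$. On each $E\in Z$ the oscillation of $\phi$ is positive and at most $t$. Consequently,
\begin{equation}\label{eq:two}
E\not\subseteq B,\qquad\text{and}\qquad E\cap B\ne\emptyset\ \Longrightarrow\ E\times[0,1]\subseteq U .
\end{equation}

\emph{Step 2: a continuum over $Z$.}
Let $\W$ be the compact set of all continua $K\subseteq M$ with $\pi(K)\in Z$. They cover $M$: along a path of continua from a point of $M$ to $M$, the value of $w\circ\pi$ passes through $t$.

The set $\W$ is connected. Suppose it splits into disjoint non-empty closed sets $\W_0$ and $\W_1$. The unions $\bigcup\W_0$ and $\bigcup\W_1$ are closed and cover $M$, so some $K_0\in\W_0$ meets some $K_1\in\W_1$. Their projections meet and therefore coincide. All continua between $K_i$ and $K_0\cup K_1$ have this same projection. By (C2), $K_0$ and $K_1$ are joined by a path in $\W$, a contradiction.

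Write $\tp K$ for the greatest height of a point of $K$; it is continuous in $K$. It follows that
\[
M':=\{(\pi(K),\tp K):K\in\W\}\subseteq Z\times\R
\]
is a continuum projecting onto $Z$.

\emph{Step 3: $M'$ is layered and has at most $m-1$ layers.}
Let $K\in\W$ and $E:=\pi(K)$. Let $\hat K$ be the union of all segments that are contained in $M$ and meet $K$. This is a layered continuum containing $K$, with projection $E$. Let $i$ be the largest index of these segments. Then $\tp K\in[i-1,i]$, and $i\ge2$ because $E\not\subseteq B$.

For $c\in[i-1,i]$, the truncation $(x,u)\mapsto(x,\min(u,c))$ maps each of these segments into itself. The image of $\hat K$ is therefore a member of $\W$ with projection $E$ and top $c$. So $M'$ contains the whole segment $\{E\}\times[i-1,i]$, which passes through $(E,\tp K)$. Hence $M'$ is layered and lies in $Z\times[1,m]$.

\emph{Step 4: the points of $M'$ are realized by functions.}
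For open $V\subseteq X\times\R$, let $\Lambda(V)$ be the set of all $(E,c)\in Z\times\R$ for which there is a function $s$ that is good over $E$, has $\max_Es=c$, and whose graph over $E$ meets $V$. This set is open: if $s$ works for $(E,c)$, then $s+c'-\max_{E'}s$ works for all nearby $(E',c')$. We claim that
\begin{equation}\label{eq:realize}
K\in\W,\ K\cap V\ne\emptyset\quad\Longrightarrow\quad(\pi(K),\tp K)\in\Lambda(V).
\end{equation}

Let $E:=\pi(K)$ and $c:=\tp K\ge1$. If $E$ misses $B$, set $K^*:=\hat K$, which has at most $m-1$ layers. If $E$ meets $B$ and $\hat K$ has no segment of index $1$, do the same. Otherwise set $K^*:=\hat K\cup(E\times[0,1])$, which is a layered continuum covered by Case~1 and is contained in $U$ by (\ref{eq:two}). In each case the conclusion of the lemma is available for $K^*$ over $E$.

The truncation at $c$ maps $K^*$ into itself and fixes $K$ pointwise. So for small $\eta>0$ the map
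\[
r(x,u):=(x,\min(u+\eta,c))
\]
sends $K^*$ into $U$ and some point of $K$ into $V$. Take a function $s$ whose graph over $E$ lies in $r^{-1}(U)$ and meets both $r^{-1}(V)$ and $X\times(c-\eta,\infty)$. Then $\min(s+\eta,c)$ witnesses (\ref{eq:realize}).

\emph{Step 5: conclusion.}
By (\ref{eq:realize}), the open set $\Lambda(X\times\R)$ contains $M'$. As $\W$ covers $M$, both $\Lambda(V_1)$ and $\Lambda(V_2)$ meet $M'$. By Lemma~\ref{lem:level} and Step~3, the inductive hypothesis applies to $M'$ over $Z$. It gives a continuous $h:Z\to\R$ whose graph lies in $\Lambda(X\times\R)$ and meets each $\Lambda(V_j)$.

The sets $\{E:(E,h(E))\in\Lambda(V_j)\}$ are open and non-empty, and $Z$ has no isolated points. We can thus choose distinct members $E_1$ and $E_2$, one from each set. Apply Lemma~\ref{lem:glue}, taking for $s_{E_j}$ a witness to $(E_j,h(E_j))\in\Lambda(V_j)$.
\end{proof}

\begin{remark}
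Recall that a continuum is \emph{arc-like} if it has continuous real functions with arbitrarily small fibers. Theorem~\ref{thm:graph} implies that a Bing continuum $X$ which is the image of an arc-like continuum under a continuous map $f$ is itself arc-like. Indeed, apply the theorem to the image of $(f,\tau)$, where $\tau$ has small fibers; a function whose graph is close enough to this image also has small fibers. This bears on an old question about weakly chainable continua. It is not used below, and I make no claim of priority for it.
\end{remark}

\section{Calibration and resolution on Bing spaces}\label{sec:F}

The continua to which Theorem~\ref{thm:graph} will be applied come from Browder's theorem \cite{browder}. It says that, for a simplex $\Delta$ and a continuous $T:[0,1]\times\Delta\to\Delta$, the set $\{(x,P):T(x,P)=P\}$ contains a continuum projecting onto $[0,1]$.

The same holds with any continuum $C$ in place of $[0,1]$ \cite{solan}. To see this, embed $C$ in the Hilbert cube and extend $T$. Apply Browder's theorem along polygonal paths whose images converge to $C$, and take a Hausdorff limit point of the resulting continua.

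\begin{lemma}\label{lem:browder}
Let $\Y$ be finite and $F$ be a bet on a continuum $C$. There is a continuum $M\subseteq C\times\PY$, projecting onto $C$, on which $\max_yF(x,P,y)\le0$.
\end{lemma}

\begin{proof}
Let $c(x,P):=\sum_yF^+(x,P,y)$, and apply Browder's theorem to Nash's map
\[
T(x,P)(\{y\}):=\frac{P(\{y\})+F^+(x,P,y)}{1+c(x,P)} .
\]
At a fixed point, $F^+(x,P,y)=c(x,P)P(\{y\})$ for all $y$. If $c(x,P)$ were positive, $F$ would be positive on the support of $P$, contradicting $F(x,P,P)\le0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:F}}

Assume (a). By Lemma~\ref{lem:reduction}, to prove (b) it suffices to show that $\X$ is defensible. Let $F$ be a bet and $\epsilon>0$. Write $\bar u$ for the point of $[0,1]$ nearest to $u\in\R$, and set
\[
U:=\{(x,u)\in\X\times\R:\max_yF(x,\bar u,y)<\epsilon\}.
\]
For each component $C$ of $\X$, Lemma~\ref{lem:browder} and Theorem~\ref{thm:graph} give a continuous function that is good over $C$. It remains good over a neighborhood of $C$, which by (C1) can be taken clopen. Choose a finite subcover, make it disjoint, and combine the corresponding functions into one function $s$. The forecasts $p(x):=\overline{s(x)}$ satisfy (\ref{eq:defend}).

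To see that (b) implies (c), apply (\ref{eq:ccr}) to $f(x,p,y):=2(D(x)-p)y$ and use (\ref{eq:brier}) with $\xi=D(x_n)$.

Finally, suppose (a) fails and $p_n$ is always continuous in $x_n$. By Lemma~\ref{lem:obstruction}, Reality can ensure
\[
\sum_{n=1}^Ng(p_n)(y_n-p_n)+\sum_{n=1}^N\bigl((y_n-p_n)^2-(y_n-\xi(x_n))^2\bigr)\ge0.07N
\]
for all $N$. For a calibrated strategy the first sum is $o(N)$, and so (c) fails for $D=\xi$.

\begin{remark}
Suppose the observations are binary, $\X$ is a Bing space, and only continuity in the current datum is required. Then the bound of \cite{vovk}, Theorem~4, is preserved almost exactly for kernels that are continuous in all arguments. Skeptic's move in the proof of Lemma~4 there is a bet on $\X$. Answering it with $\epsilon=2^{-n}$ in round $n$ bounds the sum in (\ref{eq:ccr}), in absolute value, by $\|f\|_{\mathcal F}\sqrt{4\mathbf c_{\mathcal F}^2N+1}$, where $\mathbf c_{\mathcal F}$ is the imbedding constant of the reproducing kernel Hilbert space $\mathcal F$.
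\end{remark}

\subsection*{Proof of Theorem \ref{thm:many}}

By Lemma~\ref{lem:reduction}, all the assertions are about defensibility. We saw in Section~\ref{sec:defensive} that defensible compacta are Bing spaces and that totally disconnected compacta are defensible.

Let $\X$ be the pseudo-arc, which is an arc-like Bing continuum. Fix a bet $F$ and $\epsilon>0$. By uniform continuity we may replace $\Y$ by a fine finite net in it. Let $M$ be given by Lemma~\ref{lem:browder}, and let $\tau$ map $\X$ continuously onto $[0,1]$. The set
\[
U:=\{(u,P)\in[0,1]\times\PY:\max_yF(x,P,y)<\epsilon\text{ for all }x\in\tau^{-1}(u)\}
\]
is open, its complement being the image of a compact set. If the fibers of $\tau$ are small enough, $U$ contains the continuum $\{(\tau(x),P):(x,P)\in M\}$. It then contains a path $(\gamma_1,\gamma_2):[0,1]\to U$ with $\gamma_1(0)=0$ and $\gamma_1(1)=1$.

Consider the binary bet $(\tau(x)-\gamma_1(p))(y-p)$. Its maximum over $y\in\{0,1\}$ is positive unless $\gamma_1(p)=\tau(x)$. Since $\X$ is defensible in the binary case, compactness gives a continuous $p:\X\to[0,1]$ with $\gamma_1\circ p$ uniformly as close to $\tau$ as we like. Then $(\tau(x),\gamma_2(p(x)))\in U$ for all $x$, and so $P:=\gamma_2\circ p$ satisfies (\ref{eq:defend}).

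Now let $\X\subseteq\mathbb C$ be a continuum separating $0$ from $\infty$. Set $\zeta(x):=x/|x|$ and
\[
v(x,z):=-(z^3-\zeta(x))\,\overline{(z^2-4\zeta(x))},
\]
where the bar is complex conjugation. For large $|z|$, the Euclidean inner product $\langle v(x,z),z\rangle$ is negative, uniformly in $x$. Take an equilateral triangle centered at $0$ on whose boundary this holds. Let $\varphi$ map $\Y$ continuously into the triangle, attaining all three vertices, and define the bet
\[
F(x,P,y):=\langle v(x,z),\varphi(y)-z\rangle,\qquad z:=\int\varphi\,\dd P .
\]
The maximum of $\langle v(x,z),e-z\rangle$ over the vertices $e$ is positive unless $v(x,z)=0$. For interior $z$ this is clear, and for boundary $z$ it follows by averaging over $e$.

If (\ref{eq:defend}) held with small $\epsilon$, we would obtain a continuous $z(x)$ within $1/4$ of a zero of $v(x,\cdot)$. The five zeros are at least $1$ apart, so the nearest one is continuous in $x$. By connectedness, its modulus is always $1$ or always $2$. Thus $\zeta$ would have a continuous cube root or square root on $\X$.

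This contradicts Eilenberg's theorem \cite{eilenberg}: the homotopy classes of maps from a plane compactum to the circle form a free abelian group, with a basis given by the maps $(x-c)/|x-c|$, where one point $c$ is chosen in each bounded component of the complement.

\section{Conclusion}

For binary observations, the three kinds of continuous prediction correspond to three strictly nested classes of data spaces. Several questions remain open.

\subsection*{More than two observations}

Theorems~\ref{thm:D} and~\ref{thm:S} cover all observation spaces, but Theorem~\ref{thm:many} is not a characterization. Which Bing spaces are defensible for three observations? Are they then defensible for every $\Y$? The pseudo-circle suggests that the answer involves the finite covering spaces of subcontinua.

\subsection*{Rates and computation}

The strategy of Lemma~\ref{lem:reduction} converges slowly, and I do not know the best rate compatible with continuity in the whole history. Nor does the proof of Theorem~\ref{thm:graph} give a modulus of continuity. The positive results therefore remove the topological objection to computing the forecasts but do not provide algorithms.

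\subsection*{Less precise opponents}

The negative results rely on Reality's ability to place $x_n$ in a possibly tiny region where the forecast changes quickly. It would be interesting to know how large a Lipschitz constant is needed for a given quality of calibration and resolution when the data are perturbed by noise of a given size.

\end{document}
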